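# Randomized Control of Unknown Second-Order Systems within a Stiffness-Independent Factor of the Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized model-free controller is constructed for time-invariant, single-variable second-order systems with unknown nonlinear dynamics and known input gain. The damping is assumed to have a known bound, and the potential to lie above a known downward parabola through the target. The stiffness, the number of wells, and the heights of the barriers are unrestricted. Given exact values of the state and the extended state, the controller converges almost surely from every initial condition. Its expected quadratic cost on a single run is at most a constant times the optimal model-based cost, with one constant for all these plants and all initial conditions. No deterministic controller has this property. Examples show that the constant must depend on the parabola, and that no such guarantee exists for two degrees of freedom.

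## I. Introduction

Many mechanical systems must be brought to a target on the first attempt, with little energy, against forces that nobody has measured. A positioning stage may be subject to unknown cogging forces, and a compliant mechanism may have several unknown snap-through positions. Such forces can be far larger than the input that an optimal controller would apply, so cancelling them is wasteful. The basic question is how much more the task must cost when the model is not available.

Active disturbance rejection control (ADRC) [1] estimates the unknown dynamics with an extended state observer (ESO) [2] and cancels it. Shakouri and Emami [3] asked for an ADRC that approaches an optimal solution without a model or prior data. Their suboptimal ADRC (S-ADRC) is designed to satisfy the necessary conditions of optimality approximately and asymptotically. This does not bound the ratio of its cost to the optimal cost, which is unbounded even for linear springs (Example 1). Guaranteed-cost ADRC [4] bounds the cost, but not relative to the optimum of the actual plant.

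Bounds on this ratio are known for linear systems. Carruth *et al.* [5]–[7] obtained them for a scalar system with one unknown parameter. Their setting includes noise and arbitrarily strong instability, which ours does not. Goel and Hassibi [8] treated known dynamics with unknown disturbances. For unknown nonlinear systems, the available guarantees include additive regret [9], finitely many mistakes [10], and regret against one-step optimal inputs [11]. To our knowledge, no constant-factor guarantee against the infinite-horizon optimum has been given for plants with an arbitrary multi-well potential.

In this letter we give such a guarantee. We consider time-invariant plants with bounded damping and a quadratic lower bound on the potential, and we take the signals estimated by an ESO to be available exactly. The proposed *randomized swing controller* (RSC) is optimal up to a constant factor in expectation, with all exploration counted in its cost. The factor does not involve any bound on the position-dependent force or on its Lipschitz constant. We also prove that every deterministic controller, whatever its observer, memory, or learning rule, has an unbounded ratio on the same class. Pumping energy in phase with the velocity is a classical idea [12], [13], and so is randomizing against an instance fixed in advance [14]. The new ingredients are the rules for adding and removing energy, and their comparison with the unknown optimal trajectory.

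## II. Preliminaries

### A. Notations

A dot denotes a derivative in time and a prime a derivative in position. We write $s_+=\max\{s,0\}$ and use $\mathbb E$ for expectation. The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the constant $\gamma$ introduced below. A *profile* is a continuous, piecewise $\mathcal C^1$, nonnegative function on an interval of positions. The profile of a monotone motion is its kinetic energy $K=v^2/2$ as a function of position, so that $K'=\dot v$ and $\mathrm dt=|\mathrm dx|/\sqrt{2K}$.

### B. Problem statement

We study the system
$$
\dot x=v,\qquad \dot v=f(x,v)+gu,\qquad (x(0),v(0))=(x_0,v_0), \tag{1}
$$
where $x,v,u\in\mathbb R$. Its potential is $U(x)=-\int_0^xf(s,0)\,\mathrm ds$.

**Assumption 1.** The gain $g\ne0$ is known. The function $f\in\mathcal C^1$ is unknown, and for a known $\gamma\ge1$ and all $x,v$,
$$
\left|\frac{\partial f}{\partial v}(x,v)\right|\le\gamma,\qquad U(x)\ge-\frac{\gamma^2x^2}{2}. \tag{2}
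$$

The damping may have either sign, and the origin may be unstable. No upper bound is placed on $U$, and no bound on its derivatives. Condition (2) implies $f(0,0)=0$. Gronwall's inequality for $v^2/2+U+\gamma^2x^2$ shows that every locally square-integrable input gives a global solution.

For weights $q_1,q_2,r>0$, the cost is
$$
J=\int_0^\infty(q_1x^2+q_2v^2+ru^2)\,\mathrm dt. \tag{3}
$$
Its infimum over all inputs, for the given plant and initial state, is denoted by $J^*$.

A *deterministic controller* assigns a locally square-integrable input to each plant and initial state, subject to one restriction. If a second plant agrees with the first on a neighborhood of the states visited during $[0,t]$, then the two inputs agree on $[0,t]$. This covers every well-posed causal state or output feedback. A *randomized controller* is a deterministic controller selected by a random seed that is independent of the plant.

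**Problem 1.** Find a controller and a constant $C$ such that, for every plant satisfying Assumption 1 and every initial state,
$$
\mathbb E J\le C J^*. \tag{4}
$$

## III. Results

The RSC reads $x$, $v$, and the extended state, that is, the current value $f(x(t),v(t))$. These are the three signals estimated by the ESO in [3]. Without noise, they are determined by the past of the output $x$ and the input. We take them as exact and do not analyze observer errors.

We first normalize the problem. Substitute $gu=\tilde u-201\gamma^2x$ and absorb the last term into $f$. The integrand of (3) becomes a positive definite quadratic form in $(x,v,\tilde u)$. Replacing it by $x^2+v^2+\tilde u^2$ therefore changes every cost by a bounded factor. For the design and for Theorems 1 and 2, we may thus assume
$$
g=q_1=q_2=r=1,\qquad U(x)\ge100\gamma^2x^2. \tag{5}
$$
By reflection we also assume $x_0\ge0$. The first condition in (2) gives
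$$
|f(x,v)+U'(x)|\le\gamma|v|. \tag{6}
$$

The controller is built from two kinds of motion. A *probe* in the direction $\sigma\in\{-1,1\}$ applies
$$
u=\gamma v+\sigma\eta|x|,\qquad \eta\in(0,1), \tag{7}
$$
until the velocity vanishes. By (6), its profile satisfies
$$
|K'+U'|\le2\gamma\sqrt{2K}+|x|. \tag{8}
$$

To *track* a profile $R$, define $x_{\rm r}(t)$ by $\mathrm dt=|\mathrm dx|/\sqrt{2R}$ and apply the ADRC law
$$
u=R'(x_{\rm r}(t))-f(x,v). \tag{9}
$$
Here $R$ must be positive inside its interval, match the current kinetic energy at the starting end, and have a finite travel time. Then $x=x_{\rm r}$, and
$$
|u|\le|R'+U'|+\gamma\sqrt{2R}. \tag{10}
$$

The RSC has two phases. All its random draws are independent. Each $\eta$ is uniform on $(0,1)$, and each $\xi_n$ is exponential with mean one.

*Approach phase.* This phase consists of swings $n=0,\dots,N$ and ends as soon as $x=0$. It is skipped if $x_0=0$.

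Swing 0 is a probe with a random $\eta$ in the direction of $v_0$. If $v_0=0$, its direction is chosen so that $\sigma f(x_0,0)\ge0$. Let $K_0$ be its profile. After swing $n$, the controller holds a profile $K_n$ on the explored interval $I_n=[a_n,b_n]$. With $w_n=\sqrt{2K_n}$, it computes
$$
A_n=\int_{I_n}w_n\,\mathrm dx,\qquad S_n=\int_{I_n}\frac{x^2}{w_n}\,\mathrm dx,\qquad m_n=\int_{I_n}x\,\mathrm dx. \tag{11}
$$
Swing $n\ge1$ starts at rest at an endpoint $p$ of $I_{n-1}$ and has three steps.

1. Choose the energy increment
$$
\delta_n=(1+\xi_n)\bar\delta_n,\qquad \bar\delta_n=12\gamma A_{n-1}+3\min\left\{\sqrt{A_{n-1}S_{n-1}},\,b_{n-1}^2\right\}. \tag{12}
$$
2. Cross $I_{n-1}$ by tracking
$$
R(x)=K_{n-1}(x)+\frac{\delta_n}{A_{n-1}}\left|\int_p^xw_{n-1}(s)\,\mathrm ds\right|. \tag{13}
$$
3. Continue in the same direction with a probe. Set $K_n=K_{n-1}+\delta_n$ on $I_{n-1}$, and extend it by the profile of this probe.

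Let $\mu$ be the integral of $x$ over the positions explored so far. After swing 0, the parameter $\eta$ is redrawn whenever $\mu$ reaches one of the values $2^jm_0$, $j\ge1$. Otherwise it is kept.

*Capture phase.* This phase consists of excursions $n=1,2,\dots$ to alternating sides of $x=0$. We describe an excursion to the right; the other case is its mirror image.

Excursion $n$ leaves $x=0$ with kinetic energy $e_n>0$ as a probe with a fresh $\eta$. Let $K$ be its profile on $[0,X]$, where $X$ is the stopping point, and set
$$
B(x)=\int_0^x\left(\sqrt{2K(s)}+s\right)\mathrm ds,\qquad d_n=\min_{[0,X]}(K+B). \tag{14}
$$
The controller returns to $x=0$ by tracking
$$
R=K-(d_n-2B)_+, \tag{15}
$$
so that $e_{n+1}=e_n-d_n$. If the state ever reaches the origin, then $u=0$ from that time on.

**Remark 1.** Cancellation is used only on positions already explored, and only along motions close to one the plant has already made. This is why (10) stays small when $f$ is large. Rule (12) balances the cost of lingering away from the target against the cost of pumping. Rule (15) removes enough energy to confine later excursions while leaving enough to clear every barrier on the way back.

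### A. RSC Convergence

**Theorem 1.** Under Assumption 1, and with exact values of the state and the extended state, the RSC has the following properties almost surely for every initial state:

1. Every probe and every tracking motion takes finite time, and the approach phase has finitely many swings.
2. The cost $J$ is finite, and $(x,v)\to0$ as $t\to\infty$. $\bullet$

*Proof of Theorem 1.* The first lemma bounds the range of all motions.

**Lemma 1.** Let a profile $K$ on $[a,b]\subset[0,\infty)$ satisfy (8), and let $h=K(p)+U(p)$ for some $p\in[a,b]$. Then
$$
\frac h2\le K+U\le\frac{3h}2,\qquad b^2\le h,\qquad \int_a^b\sqrt{2K}\,\mathrm dx\le h.\quad\bullet
$$

*Proof.* Let $Y=\max(K+U)$. By (5), $\sqrt{2K}\le\sqrt{2Y}$ and $b\le\sqrt Y/(10\gamma)$. By (8), the oscillation of $K+U$ is at most $2\gamma b\sqrt{2Y}+b^2/2\le Y/3$. Hence $Y\le3h/2$, and all three claims follow. ∎

Adding a positive constant to a profile preserves (8). Lemma 1 therefore applies to $K_n$, also while its probe is in progress, with
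$$
h_n:=K_n(x_0)+U(x_0)=h_0+\delta_1+\dots+\delta_n,\qquad h_0=v_0^2/2+U(x_0).
$$
In particular, each probe has a bounded range. We have $m_n\le b_n^2$, and $m_n\le\sqrt{A_nS_n}$ by the Cauchy–Schwarz inequality. Consequently,
$$
\max\{A_n,b_n^2\}\le h_n,\qquad \max\{A_{n-1},m_{n-1}\}\le\bar\delta_n\le15\gamma h_{n-1}. \tag{16}
$$

The next lemma shows that no fixed potential can keep a random probe slow.

**Lemma 2.** Consider a probe, or part of one, that runs in $[0,\infty)$ from the position $p$ with constant $\eta$. For $x$ ahead of $p$, let $\chi(x)$ indicate that it reaches $x$ with nonzero speed, and let $w(x)$ be that speed. Set $\chi/w=0$ when $\chi=0$.

(a) If the starting state is fixed and $\eta$ is uniform, then
$$
\mathbb E\frac{\chi(x)}{w(x)}\le\frac2{\sqrt{|x^2-p^2|}}.
$$

(b) If $\eta$ is fixed and the starting kinetic energy is $k+\xi\bar\delta$, with $k,\bar\delta>0$ fixed and $\xi$ exponential with mean one, then
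$$
\mathbb E\frac{\chi(x)}{w(x)}\le\frac{2}{\sqrt{\bar\delta}}\,\mathbb E\chi(x).\quad\bullet
$$

*Proof.* In terms of the distance $s=|x-p|$,
$$
\frac{\mathrm dK}{\mathrm ds}=F(x,\sqrt{2K})+\eta x,\qquad F(x,w)=\sigma f(x,\sigma w)+\gamma w. \tag{17}
$$
By (2), $F$ is nondecreasing in $w$. Take two probes with $\tilde\eta\ge\eta$ and $\tilde K(p)\ge K(p)$, one inequality being strict. The comparison principle gives $\tilde K\ge K$ while the lower probe runs. Indeed, (17) is locally Lipschitz for $K>0$, and for a start from rest at $x_0>0$ the initial slopes are strictly ordered. The monotonicity of $F$ then gives
$$
\tilde K(x)-K(x)\ge\tilde K(p)-K(p)+\tfrac12(\tilde\eta-\eta)|x^2-p^2|.
$$

In case (a), it follows that $\chi(x)$ switches from 0 to 1 at a threshold $\eta_x\in[0,1]$. Above the threshold, $w(x)^2\ge(\eta-\eta_x)|x^2-p^2|$. Integration over $\eta$ proves (a).

In case (b), there is likewise a threshold $\xi_x\in[0,\infty]$, above which $w(x)^2\ge2\bar\delta(\xi-\xi_x)$. Hence $\mathbb E[\chi/w]\le e^{-\xi_x}\sqrt{\pi/(2\bar\delta)}$, while $\mathbb E\chi=e^{-\xi_x}$. ∎

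The duration of a probe is $\int(\chi/w)\,\mathrm dx$. Each probe consists of finitely many parts covered by Lemma 2, conditionally on the past. The bounds there are locally integrable, except at $x=p=0$, where the probe starts with nonzero speed. Thus every probe ends in finite time almost surely. So does the tracking of (13), because $R\ge K_{n-1}$.

Let $M=\max\{h_0,\max_{[0,x_0]}U\}$. If swing $n$ stops at its left endpoint $a_n>0$, then $K_n(a_n)=0$, and Lemma 1 gives
$$
h_n\le2U(a_n)\le2M. \tag{18}
$$
The swings alternate in direction, and $\delta_n\ge A_0>0$. Hence $N$ is finite.

**Lemma 3.** The capture phase is almost surely well defined. Given $e_1$, its expected cost is $\lesssim e_1$. $\bullet$

*Proof.* Consider excursion $n$, with $w=\sqrt{2K}$, and put
$$
A_n^{\rm c}=\int_0^Xw\,\mathrm dx,\qquad S_n^{\rm c}=\int_0^X\frac{x^2}{w}\,\mathrm dx.
$$
From (14), $0<d_n\le\min\{e_n,B(X)\}$. Thus $R=K$ near $X$. Where $2B<d_n$, we have $R=K+2B-d_n\ge B$, and $B$ grows linearly near zero. Hence $R$ can be tracked in finite time.

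The probe costs $\lesssim A_n^{\rm c}+S_n^{\rm c}$. On the return, (8) and (10) give $|u|\le(3\gamma+2)w+3x$, so the return costs
$$
\lesssim\int_0^X\frac{w^2+x^2}{\sqrt{2R}}\,\mathrm dx.
$$
The part where $R=K$ contributes at most $A_n^{\rm c}+S_n^{\rm c}$. Where $2B<d_n$, we have $x^2\le2B<d_n<2(d_n-B)\le w^2$ and $K/R\le1+d_n/B\le2d_n/B$. Since $w\,\mathrm dx\le\mathrm dB$, this part contributes at most
$$
2\int_0^{d_n/2}\sqrt{2d_n/B}\,\mathrm dB=4d_n.
$$
The whole excursion therefore costs $\lesssim A_n^{\rm c}+S_n^{\rm c}+d_n$.

Next we show that $d_n$ pays for excursion $n+2$, if that excursion occurs. Let $x^*$ attain the minimum in (14). Then $x^*>0$, since otherwise $e_{n+1}=0$. Probe $n+2$ goes to the same side as probe $n$, and its profile satisfies $\tilde K(0)\le K(0)-d_n$. By (17), $(\tilde K-K)'\le x$ as long as $\tilde K\le K$. Since $d_n>(x^*)^2/2$, we get
$$
\tilde K(x)\le K(x)-d_n+x^2/2<K(x)
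$$
on the part of $[0,x^*]$ covered by this probe. At $x^*$, the middle expression equals $-\int_0^{x^*}w\,\mathrm dx<0$, so the probe stops before $x^*$. Hence $A_{n+2}^{\rm c}\le d_n$. By Lemma 2(a), the conditional expectation of $S_{n+2}^{\rm c}$ is at most $\int_0^{x^*}2x\,\mathrm dx\le2d_n$.

For $n=1,2$, Lemmas 1 and 2(a) give $A_n^{\rm c}\le e_1$ and $\mathbb ES_n^{\rm c}\le e_1$. Summing and using $\sum_nd_n\le e_1$ proves the bound.

Finally, suppose that the excursions accumulate at a finite time. The input is square-integrable up to that time, so the state has a limit. The limit is the origin, because $x$ and $v$ each vanish during every excursion. ∎

**Lemma 4.** Every input with finite cost $J$ drives the state to the origin and satisfies $M\le2\gamma J$. $\bullet$

*Proof.* Let $H=v^2/2+U(x)$. By (6), $|\dot H|\le\gamma v^2+|uv|\le2\gamma(v^2+u^2)$, so $H$ converges. Its limit is zero, because $\liminf(x^2+v^2)=0$. By (5), the state tends to the origin, and $H(t)\le2\gamma J$ for all $t$. The trajectory starts with $H=h_0$ and visits every point of $(0,x_0]$, which gives the bound. ∎

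The approach phase has finite duration and a bounded input, so its cost is finite. Lemmas 3 and 4 now complete the proof of Theorem 1. ∎

### B. RSC Suboptimality

The following theorem is the main result. It solves Problem 1.

**Theorem 2.** There is a constant $C$, depending only on $\gamma$, $g$, $q_1$, $q_2$, and $r$, with the following property. For every plant satisfying Assumption 1 and every initial state, the RSC with exact values of the state and the extended state satisfies $\mathbb EJ\le CJ^*$. $\bullet$

*Proof of Theorem 2.* Lemma 4 gives $M\lesssim J^*$. If $x_0=0$, then $e_1=h_0\le M$, and Lemma 3 suffices. We therefore assume $x_0>0$.

**Lemma 5.** $\mathbb Eh_N\lesssim M$. $\bullet$

*Proof.* Let $\nu$ be the first $n$ for which $n=N$ or $h_n>2M$. By (18), $N\le\nu+1$. If $\nu\ge1$, then (16) gives
$$
\sum_{n=1}^\nu\bar\delta_n\le h_{\nu-1}+15\gamma h_{\nu-1}\le32\gamma M.
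$$
Both $\bar\delta_n$ and the event $\{n\le\nu\}$ are determined before $\xi_n$ is drawn. Hence $\mathbb Eh_\nu=h_0+2\,\mathbb E\sum_{n=1}^\nu\bar\delta_n\le65\gamma M$. By (16), one further swing multiplies this expectation by at most $1+30\gamma$. ∎

We split $S_n=P_n+\theta_n$ into the contributions of new and old positions:
$$
P_n=\int_{I_n\setminus I_{n-1}}\frac{x^2}{w_n}\,\mathrm dx,\qquad \theta_n=\int_{I_{n-1}}\frac{x^2}{w_n}\,\mathrm dx,
$$
with $P_0=S_0$ and $\theta_0=0$. Note that $P_n$ is the integral of $x^2$ over the duration of probe $n$.

**Lemma 6.** $\mathbb E\sum_{n=0}^NP_n\lesssim\mathbb Eh_N$. $\bullet$

*Proof.* Swing 0 stays in $[0,\sqrt{h_0}]$, so Lemma 2(a) gives $\mathbb EP_0\le2h_0$.

Let $\mu_j=2^jm_0$ for $j\ge0$. Call the period after swing 0 with $\mu_j\le\mu<2\mu_j$ stage $j$. The explored interval $[a,b]$ satisfies $b^2=a^2+2\mu$ and $a\le x_0$. Hence $x\le\beta_j:=x_0+2\sqrt{\mu_j}$ during stage $j$. Along a probe, $\mathrm d\mu=x|\mathrm dx|$.

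The probe in progress when stage $j\ge1$ begins receives a fresh $\eta$. By Lemma 2(a), its conditional expected contribution within that stage is at most
$$
\beta_j\int_0^{\mu_j}\frac{2\,\mathrm ds}{\sqrt{2s}}\le3\beta_j\sqrt{\mu_j}.
$$

If probe $n$ starts during stage $j$, then $\bar\delta_n\ge m_{n-1}\ge\mu_j$. Apply Lemma 2(b) conditionally on the past before $\xi_n$ is drawn. The expected contribution of this probe within the stage is at most $2\beta_j/\sqrt{\mu_j}$ times the expected increase of $\mu$ that it produces there. These increases sum to at most $\mu_j$, and they vanish if the stage is not reached.

Stage $j$ thus contributes at most $5\beta_j\sqrt{\mu_j}\,\Pr(\mu_j\le m_N)$. Summing the geometric series gives a total $\lesssim\mathbb E[x_0\sqrt{m_N}+m_N]\lesssim\mathbb Eb_N^2\le\mathbb Eh_N$. ∎

It remains to bound the cost of crossing old positions repeatedly. We show that a controller that knows the model must also pay for these crossings, apart from an amount of order $h_N$.

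**Lemma 7.** Almost surely, $\sum_{n=1}^N\theta_n\le J^*+13h_N$. $\bullet$

*Proof.* Fix a realization of the approach phase. On $I_{n-1}$ we have $w_n\ge\sqrt{2\delta_n}\ge\sqrt{m_{n-1}}$, and this interval has length at least $m_{n-1}/b_{n-1}$. Therefore
$$
\theta_n\le b_{n-1}\sqrt{m_{n-1}}\le b_{n-1}^2,\qquad A_n\ge m_{n-1}^{3/2}/b_{n-1}. \tag{19}
$$
We first remove three groups of indices.

- The indices $n\ge N-1$ contribute at most $2h_N$.
- If the minimum in (12) equals $b_{n-1}^2$, then $\theta_n\le\delta_n$. These indices contribute at most $h_N$.
- If $n\le N-2$ and $A_{n+1}>2A_{n-1}$, we use the consequence $\theta_n\le h_N^{2/3}A_{n+1}^{1/3}$ of (19). Along such indices of equal parity, $A_{n+1}$ at least doubles and never exceeds $h_N$. They contribute at most $2h_N/(1-2^{-1/3})\le10h_N$.

Call the other indices *regular*. They satisfy $n\le N-2$ and
$$
A_{n+1}\le2A_{n-1},\qquad \delta_n\ge12\gamma A_{n-1}+3\sqrt{A_{n-1}S_{n-1}}. \tag{20}
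$$

For the rest of this proof, let $(x,v,u)$ be any finite-cost trajectory from $(x_0,v_0)$. Define $\hat U=h_N-K_N$ on $I_N$, so that $K_n=h_n-\hat U$ on $I_n$ for every $n$. Let $\hat H=v^2/2+\hat U(x)$, which starts at $h_0$.

For $1\le n\le N-2$, the interval $I_{n+1}$ lies in $(0,\infty)$, and $\hat U$ takes the values $h_n$ and $h_{n+1}$ at its endpoints. By Lemma 4, the trajectory must leave this interval. Hence there is a first time $t_n$ at which $\hat H=h_n$, and $x\in I_{n+1}$ until then. Put $t_0=0$. On $[0,t_n]$ we have $|v|\le w_{n+1}(x)$, and also $|v|\le w_n(x)$ whenever $x\in I_n$.

Let $J_n$ be the cost incurred on $[t_{n-1},t_n]$. These intervals do not overlap, so it suffices to prove $J_n\ge\theta_n$ for each regular $n$.

*Case 1: the trajectory visits all of $I_{n-1}$ during $[t_{n-1},t_n]$.* Since $|v|\le w_n(x)$ there, the term $x^2$ alone costs at least $\theta_n$.

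*Case 2: it does not.* For $e\in(h_{n-1},h_n)$, let $C_e$ be the connected component of $\{x\in I_{n+1}:\hat U(x)\le e\}$ that contains $x_0$. It contains $I_{n-1}$. Let $\tau(e)$ be the last time in $[t_{n-1},t_n]$ at which
$$
x\in C_e\quad\text{and}\quad\hat H\le e.
$$
This closed condition holds at $t_{n-1}$ and fails at $t_n$. We have $\hat H(\tau(e))=e$, since otherwise the condition would persist a little longer. The conditions are nested in $e$, so $\tau$ is strictly increasing. Its range $G$ is a Borel set.

We claim that the trajectory occupies any given position at no more than two times in $G$. Suppose that $x(\tau(e_i))=p$ for three levels $e_1<e_2<e_3$. Then $p\in C_{e_1}$. On $(\tau(e_1),t_n]$, the velocity cannot vanish while $x\in C_{e_1}$, because $\hat H>e_1\ge\hat U(x)$ there. In particular, $v(\tau(e_2))\ne0$; say it is positive. Then $x$ has a minimum below $p$ in $(\tau(e_1),\tau(e_2))$ and a maximum above $p$ in $(\tau(e_2),\tau(e_3))$. The velocity vanishes at both, so they lie outside $C_{e_1}$, on opposite sides. The trajectory then visits all of $I_{n-1}$, a contradiction.

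By the claim and the change-of-variables formula with multiplicity,
$$
\int_Gv^2\,\mathrm dt\le\int_Gw_{n+1}(x)|v|\,\mathrm dt\le2A_{n+1}\le4A_{n-1}. \tag{21}
$$
By (6) and (8), almost everywhere on $[t_{n-1},t_n]$,
$$
|\dot{\hat H}|=|v|\,|u+f(x,v)-K_{n+1}'(x)|\le|v|(|u|+x)+3\gamma w_{n+1}(x)|v|.
$$
The absolutely continuous function $\hat H$ maps $G$ onto an interval of length $\delta_n$. With (21) and the Cauchy–Schwarz inequality, this gives
$$
\delta_n\le\int_G|\dot{\hat H}|\,\mathrm dt\le\sqrt{8A_{n-1}J_n}+12\gamma A_{n-1}.
$$
Comparison with (20) yields $J_n\ge S_{n-1}\ge\theta_n$.

Summing over the regular indices and taking the infimum over trajectories proves the lemma. ∎

We can now add up the costs of the RSC. Probe $n$ costs $\lesssim P_n+A_n$. While (13) is tracked, the speed $w$ lies between $w_{n-1}$ and $w_n$, and (8) and (10) give
$$
|u|\le3\gamma w+x+\frac{\delta_n}{A_{n-1}}w_{n-1}.
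$$
This motion therefore costs $\lesssim S_{n-1}+A_n+\delta_n^2/A_{n-1}$. By (12), the conditional expectation of the last term is $5\bar\delta_n^2/A_{n-1}\lesssim A_{n-1}+S_{n-1}$. By (16), $\sum_{n=0}^NA_n\le2h_N$. Lemmas 4–7 then show that the expected cost of the approach phase is
$$
\lesssim\mathbb E\sum_{n=0}^N(A_n+P_n+\theta_n)\lesssim J^*+\mathbb Eh_N\lesssim J^*.
$$
Finally, $e_1=K_N(0)\le3h_N/2$ by Lemma 1. By Lemmas 3–5, the expected cost of the capture phase is also $\lesssim J^*$. ∎

### C. Necessity of Randomization

The randomization in the RSC cannot be replaced by a better observer or a deterministic dither.

**Theorem 3.** There is a family $\mathcal F$ of smooth undamped plants $f=-U'$, with $0\le U\le2$ and $U(0)=0$, such that from the initial state $(1,0)$:

1. The optimal cost $J^*$ is bounded on $\mathcal F$.
2. The cost of every deterministic controller is unbounded on $\mathcal F$.

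These plants satisfy Assumption 1 for every $\gamma\ge1$, so no deterministic controller solves Problem 1. $\bullet$

*Proof of Theorem 3.* We may take $g=q_1=q_2=r=1$; the added spring in (5) is not used here. Fix a smooth $U_0$ with values in $[0,1]$, with $U_0(0)=0$ and $U_0=1$ on $[1/2,\infty)$. Call a smooth function $W$ *admissible* if $|W|\le1/4$ and its support lies in $[1/2,1]$ or in $[1,3/2]$. Let $\mathcal F$ consist of the plants with $U=U_0+W$ and $W$ admissible.

If $W$ is supported in $[1,3/2]$, one fixed trajectory in $[0,1]$ reaches the origin. Otherwise, follow a fixed trajectory in $x\ge1$ to the state $(1,-1)$. Then coast to $(1/2,-1)$, with kinetic energy between $1/4$ and $3/4$, and finish along a fixed trajectory in $[0,1/2]$. This proves the first property.

Now suppose that a deterministic controller has $J\le L$ on all of $\mathcal F$. We construct a potential that absorbs the work done by the controller and keeps the motion slow.

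Run the controller with $W=0$. Its cost is finite, so the plant must move. Choose an initial time interval on which $x$ is not constant, while $|x-1|\le1/8$ and $|v|\le1/(64L)$. The running maximum or the running minimum of $x$ is a nonconstant Lipschitz function, so it has a nonzero derivative at some time. At that time, the plant is at an extreme explored position $p_0$ and is moving outward, in a direction $\sigma$, with a speed $\epsilon\in(0,1/(64L)]$.

Put $\ell=16L\epsilon\le1/4$. Choose $n$ with $\sqrt{2L\epsilon\ell/n}\le\epsilon^2/8$, and let $p_i=p_0+\sigma i\ell/n$. Let $\Theta_i$ be a smooth monotone step that passes from 0 to 1 in the direction $\sigma$, strictly between $p_i$ and $p_{i+1}$. Let $\phi$ be a smooth cutoff with values in $[0,1]$, equal to 1 for $|x-1|\le2/5$ and to 0 for $|x-1|\ge1/2$. Set $W_0=0$ and $\omega_0=0$, and define recursively
$$
W_i=\phi\sum_{j=1}^i\omega_j\Theta_j,
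$$
where $\omega_j$ is the work $\int u\,\mathrm dx$ done from $p_{j-1}$ to $p_j$ in the run with $W_{j-1}$.

We prove by induction on $i\le n-1$ that $W_i$ is admissible, that its run moves monotonically from $p_0$ to $p_{i+1}$ with speed at most $2\epsilon$, and that $|\omega_{i+1}|\le\epsilon^2/8$.

For $i\ge1$, the Cauchy–Schwarz inequality on the run with $W_{i-1}$ gives $\sum_{j\le i}|\omega_j|\le\sqrt{2L\epsilon\ell}\le1/4$. Hence $W_i$ is admissible. It agrees with $W_{i-1}$ near all positions visited up to the arrival at $p_i$, so the two runs coincide until then. For every $i\ge0$, the energy balance between $p_i$ and $p_{i+1}$ therefore reads
$$
K(x)=\frac{\epsilon^2}2+\omega_i\bigl(1-\Theta_i(x)\bigr)+\int_{p_i}^xu\,\mathrm dx.
$$
While the speed lies in $(0,2\epsilon]$, the last term has modulus at most $\sqrt{2L\epsilon\ell/n}\le\epsilon^2/8$. Then $\epsilon^2/4\le K\le3\epsilon^2/4$, so the speed cannot leave that range before $p_{i+1}$ is reached. This completes the induction.

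With $W_{n-1}$, the plant spends time at least $\ell/(2\epsilon)=8L$ in the region $x\ge1/2$. Its cost is at least $2L$, a contradiction. ∎

## IV. Examples

The examples are analytical and use $g=q_1=q_2=r=1$. The first compares Theorem 2 with existing ADRC laws. The other two show limits that apply to all randomized controllers.

**Example 1.** Consider the spring $f=-kx$, $k\ge1$, starting from $(1,0)$. Under $u=-v$, the energy balance gives $\int v^2\,\mathrm dt=k/2$. Integrating $\frac{\mathrm d}{\mathrm dt}(xv+x^2/2)=v^2-kx^2$ gives $\int x^2\,\mathrm dt=(k+1)/(2k)$. Hence $J^*\le k+1$.

With exact estimates, the conventional ADRC and the S-ADRC both have the form $u=-k_{\rm p}x-k_{\rm d}v-f$. Here $k_{\rm p}>0$ is constant, and $k_{\rm d}\in(0,\bar k_{\rm d}]$ may depend on the state. In closed loop, $k_{\rm p}x^2+v^2\le k_{\rm p}$. For $t\le1/(2\sqrt{k_{\rm p}})$, we thus have $x\ge1/2$ and
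$$
u\ge k/2-k_{\rm p}-\bar k_{\rm d}\sqrt{k_{\rm p}}.
$$
For any fixed tuning, $J/J^*$ therefore grows at least linearly in $k$.

The RSC with $\gamma=1$ has an expected ratio bounded independently of $k$. The same controller and constant cover the inverted pendulum $f=\sin x$ and all plants
$$
f=-k_1x-k_2x^3-k_3\sin(k_4x)-cv,\qquad k_1,k_2,k_3,k_4\ge0,\quad |c|\le1.
$$

**Example 2.** The best constant in (4) tends to infinity with $\gamma$, even for undamped plants. In particular, the lower bound on $U$ cannot be dropped.

Suppose that one $C$ works for arbitrarily large $\gamma$, with a controller that may depend on $\gamma$. Start from $(0,1)$. For $f=0$, the Riccati equation gives $J^*=\sqrt3$, so $J\le4C$ with probability at least $1/2$. On this event, $|v-1|\le1/2$ for $t\le1/(16C)$. The plant therefore first reaches $\rho=1/(32C)$ with energy $H\in[1/8,9/8]$.

Now let $U$ decrease smoothly from $0$ to $-D$ strictly inside $(\rho,\rho+1/D)$ and be constant elsewhere, where $D=\gamma^2\rho^2/2$. Assumption 1 holds. The optimal cost is bounded independently of $D$, since a fixed trajectory can stay in $x\le\rho$.

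On the same event, the controller arrives at $\rho$ as before, and it must later stop. If $|H|$ reaches $D$ before or at this stop, then $|\dot H|\le(u^2+v^2)/2$ gives $J\ge2D-9/4$. Otherwise, the stop occurs before $\rho+1/D$, and $v^2\le4D$ on the way, so $\int v^2\,\mathrm dt\le2/\sqrt D$ over this motion. Since $H$ falls by at least $1/8$, the Cauchy–Schwarz inequality gives $J\ge\sqrt D/128$. Thus $\mathbb EJ\to\infty$ as $\gamma\to\infty$, a contradiction.

**Example 3.** Theorem 2 has no analogue for $\ddot x=-\nabla U(x)+u$ with $x,u\in\mathbb R^2$, even for smooth $U\ge0$ with $U(0)=0$. The argument is the usual one for searching without a map [15].

Start at rest at $(4,0)$ and fix $n$ distinct rays from the origin. Let $Z$ be the union of the unit disc, the circle of radius 4, and the segments of the rays between radii 2 and 4. Let $U_0\ge0$ be smooth, vanish on $Z$, and equal $n$ outside a thin neighborhood of $Z$. Let $N_j$ be a thin closed neighborhood of the segment of ray $j$ between radii 1 and 2. Obtain $U_j$ by multiplying $U_0$ by a smooth nonnegative cutoff that vanishes on this segment and equals 1 outside $N_j$. The force vanishes on the zero set of $U_j$. Moving along this set shows that $J^*$ is bounded independently of $j$ and $n$.

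Fix the seed of a controller. Rank the sets $N_j$ by the time at which its run on $U_0$ first meets them, placing those never met last. Suppose that $N_j$ has rank $i$ and that the run on $U_j$ costs less than $n$. Its energy then stays below $n$, so it remains in the thin neighborhoods and must meet $N_j$ to reach the origin. Until that time, it coincides with the run on $U_0$.

This run has therefore entered and left $i-1$ dead ends. Each costs at least 1, because $|\frac{\mathrm d}{\mathrm dt}\|x\|^2|\le\|x\|^2+\|\dot x\|^2$. In all cases, the cost on $U_j$ is at least $i-1$. Averaging over $j$ and the seed shows that $\mathbb EJ\ge(n-1)/2$ for some $j$.

## V. Conclusions

The cost of not knowing the model was shown to be at most a constant factor, in expectation, for time-invariant single-variable second-order plants with bounded damping and a quadratic lower bound on the potential. The factor is independent of the stiffness, the wells and barriers, and the initial state. It can be achieved only by randomized controllers, and no such factor exists for two degrees of freedom.

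The constant obtained here is large and has not been optimized. The controller stores a profile and uses exact values of the state and the extended state. Observers of finite bandwidth, measurement noise, and the time-varying dynamics allowed in [3] are not covered and remain for future work.

## References

[1] J. Han, "From PID to active disturbance rejection control," *IEEE Trans. Ind. Electron.*, vol. 56, no. 3, 2009.

[2] B.-Z. Guo and Z.-L. Zhao, "On the convergence of an extended state observer for nonlinear systems with uncertainty," *Syst. Control Lett.*, vol. 60, no. 6, 2011.

[3] A. Shakouri and M. R. Emami, "Suboptimal control of unknown second-order nonlinear systems with guaranteed global convergence," arXiv:2002.10023.

[4] Z.-Y. Nie, Y. Ma, Q.-G. Wang, and D. Guo, "Guaranteed-cost active disturbance rejection control for uncertain systems with an integral controller," *Int. J. Syst. Sci.*, pp. 2012–2024, 2018.

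[5] J. Carruth, M. F. Eggl, C. Fefferman, C. W. Rowley, and M. Weber, "Controlling unknown linear dynamics with bounded multiplicative regret," arXiv:2109.06350.

[6] J. Carruth, M. F. Eggl, C. Fefferman, and C. W. Rowley, "Controlling unknown linear dynamics with almost optimal regret," *Rev. Mat. Iberoam.*, vol. 41, no. 2, pp. 745–806, 2025.

[7] J. Carruth, "A bounded regret strategy for linear dynamics with unknown control," arXiv:2311.13365.

[8] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657.

[9] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Regret bounds for adaptive nonlinear control," arXiv:2011.13101.

[10] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055.

[11] A. P. Vinod, A. Israel, and U. Topcu, "On-the-fly control of unknown nonlinear systems with sublinear regret," arXiv:2206.11103.

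[12] A. L. Fradkov, "Exploring nonlinearity by feedback," *Physica D*, vol. 128, 1999.

[13] K. J. Åström and K. Furuta, "Swinging up a pendulum by energy control," *Automatica*, vol. 36, no. 2, 2000.

[14] A. Borodin and R. El-Yaniv, *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[15] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoret. Comput. Sci.*, vol. 84, no. 1, 1991.
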